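# Blinded Hypermodels: Deep Exploration in Kernel MDPs with an Arbitrary Supervised Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypermodel agents such as HyperAgent explore by trusting the uncertainty that a trained network reports. Their theory replaces that network with a closed-form regression. We show how to keep the network. A *blinded hypermodel* places the regression target along a secret direction in $\mathbb R^M$, hides it under an additive Gaussian prior, and rounds the labels at random. If the target has bounded norm in the prior's reproducing kernel Hilbert space, the reported uncertainty is then a valid confidence interval at each fixed input, for **every** learning algorithm that is denied the secret.

We use this to build an agent for episodic kernel MDPs with $A$ actions, i.i.d. initial states, norm bound $B$ and returns in $[0,1]$. Suppose the learner fits the blinded targets with i.i.d. test error $\varepsilon(n)$, where $\sqrt n\,\varepsilon(n)\ge1$ is nondecreasing. Then the regret over $K$ episodes of length $H$ is $\tilde O(BH^{4.5}K\varepsilon(K))$. The index dimension is $M=O(\log(ABHK))$, and each step takes $O(AH\log A\log K)$ forward passes. We assume nothing else about the architecture or the optimizer, and we also give a version for misspecified MDPs.

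## 1 Introduction

An agent in a large environment has to economize on both interaction and computation. To save interaction, it must know where its value estimates are unreliable. To save computation, it must get this knowledge from the same gradient-trained network that produces the estimates.

HyperAgent (Li et al., 2024) does so with an additive random prior, randomly perturbed targets, and a last layer that is linear in a low-dimensional index. Li et al. prove that a logarithmic index dimension suffices when the features are fixed and one-hot and the loss is minimized exactly. For neural networks, they conjecture that such a last layer remains an adequate model of uncertainty.

The difficulty is that exploration depends on what the network does away from its data, and supervised learning gives no control there. A network may extrapolate its uncertainty outputs well and its mean output badly. It is then confidently wrong, and no test on its own data distribution shows it. This leads to the question:

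> *Can a hypermodel drive provably efficient exploration when all we know about its training is its test error on i.i.d. data?*

### 1.1 Key Contributions

We answer yes for kernel MDPs with finitely many actions and i.i.d. initial states. The idea is to prevent the network from knowing which combination of its outputs is the mean.

- *Validity for every learner.* For a target of bounded kernel norm, the blinded hypermodel covers the truth at any fixed input, except with probability $2e^{-M/15}+1/K$. Its width is controlled by the learner's actual error. With a larger prior scale, index samples also reproduce the joint law of the estimation error (Theorem 4.1). The learner may share hidden layers, train them, start from old weights, stop early, or be adversarial.
- *Regret from test error alone.* Our agent turns an i.i.d. error rate $\varepsilon$ into regret $\tilde O(BH^{4.5}K\varepsilon(K))$. Its performance certificates are valid even if the learner is inaccurate (Theorem 4.3).
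- *Scalability.* The index dimension does not depend on the number of states, features or parameters. Each episode creates one training example, and the number of forward passes per step is logarithmic in $K$.

| Analysis | Environment | Requirement on training |
|---|---|---|
| HyperAgent (Li et al., 2024) | tabular, Dirichlet prior | closed-form minimizer |
| Ensemble++ (Li et al., 2025) | linear bandit | exact ridge regression |
| Yang et al. (2020) | kernel MDP | exact kernel regression, or the tangent-kernel regime |
| Ishfaq et al. (2021) | bounded eluder dimension | exact least squares, assumed anti-concentration |
| **This paper** | kernel MDP, finite actions, i.i.d. starts | **none for validity; i.i.d. test error for regret** |

*Table 1. What each analysis needs from the procedure that fits the value function.*

### 1.2 Related Works

Additive priors for deep RL are due to Osband et al. (2018), who justify them in the linear-Gaussian model. Hypermodels for exploration are due to Dwaracherla et al. (2020). The sharpest recent analyses of index and ensemble sampling concern ridge regression in linear bandits (Li et al., 2025; Janz et al., 2026; Hwang & Oh, 2026).

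The closest result for general networks is that of Ciosek et al. (2020) on random network distillation (Burda et al., 2019). They show that the expected squared residual from fitting prior draws dominates the Gaussian-process posterior variance, whatever network does the fitting. That controls the error of the exact posterior mean. It does not control the error of a trained value network, which is what blinding achieves. Wahab et al. (2026) use related residuals as value bonuses and prove optimism at initialization.

Black-box offline regression suffices for contextual bandits (Simchi-Levi & Xu, 2022). It does not suffice for block MDPs (Golowich et al., 2024), so our additional resource, a sampler for a suitable prior, matters. Hu et al. (2026) obtain $\tilde O(K^{3/4})$ regret in linear MDPs from offline model-estimation and planning oracles. Wang et al. (2020) and Kong et al. (2021) use exact optimization over a class of bounded eluder dimension. For statistical rates in kernel MDPs, see Vakili (2024) and Hu & Simchi-Levi (2026).

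**Origins of the ideas.** Masking an instance from an untrusted solver is classical (Abadi et al., 1989; Blum et al., 1993). Hall et al. (2013) hide a function under a Gaussian process for privacy. Kuchibhotla et al. (2024) build intervals from independent, nearly median-unbiased estimates. Our agent uses action elimination (Even-Dar et al., 2006) and Bellman propagation of uncertainty (O'Donoghue et al., 2018). Its policy update has the form of Dayan & Hinton (1997), and our analysis of it adapts the argument of Cohen et al. (2019) for John ellipsoids.

## 2 Reinforcement Learning & Hypermodel

We consider an episodic MDP with a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and horizon $H$. Each episode starts from an independent state $s_1\sim\rho$. At step $h$ the agent plays $a_h$, receives $R_h\ge0$ with mean $r_h(s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The return from any state and step is at most $1$.

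Let $\mathcal X=\mathcal S\times\mathcal A$ and $(P_hv)(x)=\int v\,dP_h(\cdot\mid x)$. Policies are Markov and may be randomized. We write $Q_h^\star,V_h^\star,V_h^\pi$ for the usual value functions. Over $K\ge2$ episodes played with policies $\pi_1,\dots,\pi_K$,
$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\mathbb E_\rho\big[V_1^\star-V_1^{\pi_k}\big].$$
The MDP is fixed, so this is frequentist regret. All functions, including random ones, are assumed jointly measurable.

### 2.1 Hypermodel

**The prior.** Let $\phi:\mathcal X\to\ell^2$ satisfy $\|\phi(x)\|\le1$. A *prior draw* at scale $\tau$ is
$$g(x)=\tau\langle z,\phi(x)\rangle:=\tau\sum_j z_j\phi_j(x),\qquad z_j\sim N(0,1)\text{ independent}.$$
For each $x$ the series converges almost surely. A frozen network with a Gaussian last layer is an example. The agent only needs to sample and evaluate such functions.

Fix known constants $B\ge1$ and $\kappa\ge0$. Call $f$ *regular* if $\sup_x|f(x)-\langle w,\phi(x)\rangle|\le\kappa$ for some $w$ with $\|w\|\le B$.

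**Assumption 2.1.** For every $h$, every $c\in\{0,1\}$ and every $v:\mathcal S\to[-1,1]$, the function $c\,r_h+P_hv$ is regular.

With $\kappa=0$ this is the kernel MDP assumption, which includes tabular and linear MDPs (Jin et al., 2020). It relates the environment to the prior and says nothing about the trainable network.

**The learner.** A *learner* is any procedure, possibly randomized, that receives examples
$$(i,\ x_{it},\ b_{it}),\qquad i\in[M],\quad t\in[n],\quad b_{it}\in\{\pm1\},$$
and returns a function $N:\mathcal X\to\mathbb R^M$. It may also depend on the MDP and on everything that happened before the current batch was started. Of the current batch it sees only these examples.

**The blinded hypermodel.** Take a *key* $\zeta\in\{\pm1\}^M$, prior draws $g=(g_1,\dots,g_M)$ and a scale $C$. Define
$$\Psi(x)=\underbrace{C\,N(x)}_{\text{learned}}+\underbrace{g(x)}_{\text{prior}},\qquad \mu(x)=\frac{\zeta^\top\Psi(x)}{M},\qquad m(x)=\frac{\Psi(x)-\mu(x)\zeta}{\sqrt M}.\tag{1}$$
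The hypermodel is $\mu(x)+m(x)^\top\xi$, where the index $\xi$ is a unit vector. Its range over all indices, widened by $\kappa$, is the interval
$$I(x)=\big[\mu(x)-\|m(x)\|-\kappa,\ \ \mu(x)+\|m(x)\|+\kappa\big].\tag{2}$$
We write $|I|$ for its length. To estimate a target $f$, we train $\Psi$ towards $\zeta f$.

## 3 Algorithm design

The agent has three components: a blinded regression step, a policy update that seeks reported uncertainty, and action elimination. Let $[y]_a^b$ be the projection of $y$ onto $[a,b]$, and let $\operatorname{clip}(y)=[y]_{-1/2}^{1/2}$. Given $\tau\ge3B$, set
$$C=4+2\tau\sqrt{2\ln(2K^2)}+2\kappa\sqrt K.\tag{3}$$

**Algorithm 1: $\texttt{BlindFit}(\pi,h,Y)$ with batch size $n$.** The response is $Y=cR_h+v(s_{h+1})$, with $c\in\{0,1\}$ and $v:\mathcal S\to[0,1]$.

1. Draw a fresh uniform key $\zeta$ and fresh independent priors $g_1,\dots,g_M$.
2. For each $i\in[M]$ and $t\in[n]$, play one episode of $\pi$. Record $x_{it}=(s_h,a_h)$ and the response $Y_{it}$.
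3. Independently draw $b_{it}\in\{\pm1\}$ with mean $\operatorname{clip}\big((\zeta_iY_{it}-g_i(x_{it}))/C\big)$.
4. Give the examples $(i,x_{it},b_{it})$ to the learner. Freeze its output $N$ and return $I$ from (2).

The *target* of the call is $f=c\,r_h+P_hv$.

**Algorithm 2: $\texttt{BlindAgent}$.** Start with $\mathcal A_h(s)=\mathcal A$ and $\overline V_{H+1}=\underline V_{H+1}=0$. Run phases $\ell=0,1,\dots$ with $n=2^\ell$ until $K$ episodes have been played. Each phase has two steps.

1. For $h=H,\dots,1$, perform a *sweep*. Let $\pi^1$ be uniform on $\mathcal A_t(s)$ at every step $t$. For $j=1,\dots,J$:
   - Fit $I^{j,+}=\texttt{BlindFit}(\pi^j,h,R_h+\overline V_{h+1}(s_{h+1}))$.
   - Fit $I^{j,-}=\texttt{BlindFit}(\pi^j,h,R_h+\underline V_{h+1}(s_{h+1}))$.
   - Set $U_h^j=\big[\,|I^{j,+}|+|I^{j,-}|\,\big]_{1/K}^1$. Throughout, write $W_t^j(s)=\sum_a\pi_t^j(a|s)U_t^j(s,a)$.
   - For $t=h-1,\dots,1$, fit $I_t^j=\texttt{BlindFit}(\pi^j,t,W_{t+1}^j(s_{t+1}))$ and set $U_t^j=[\max I_t^j]_{1/K}^1$.
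   - Keep the policy unchanged after step $h$. For $t\le h$, set
   $$\pi_t^{j+1}(a|s)=\pi_t^j(a|s)\,U_t^j(s,a)/W_t^j(s).\tag{4}$$

   End the sweep by setting
   $$\overline Q_h=\big[\min_j\max I^{j,+}\big]_0^1,\qquad \underline Q_h=\big[\max_j\min I^{j,-}\big]_0^1.$$
   Let $\overline V_h(s)$ and $\underline V_h(s)$ be their maxima over $a\in\mathcal A_h(s)$. Let $\underline\pi_h(s)$ be the first action in $\mathcal A_h(s)$ attaining $\underline V_h(s)$.

2. Replace each $\mathcal A_h(s)$ by $\{a\in\mathcal A_h(s):\overline Q_h(s,a)\ge\underline V_h(s)\}$, unless that set is empty.

All these functions are evaluated from the stored hypermodels, and only at visited states.

## 4 Theoretical insights and analysis

**Understanding the key.** Output $i$ of the network is asked to fit $F_i/C$, where
$$F_i=\zeta_if-g_i.$$
Let $e=CN-F$ be the network's error, so that $\Psi=\zeta f+e$. The component of $e(x)$ along $\zeta$ is the error of $\mu(x)$. The component orthogonal to $\zeta$ is observed, since it equals $\sqrt M\,m(x)$. To be confidently wrong, the network must therefore align its error with $\zeta$.

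The prior makes this unlikely, because $f-g_i$ and $-f-g_i$ have similar laws. Rounding ensures that the labels reveal $F_i$ and nothing more. Unrounded labels could disclose $\zeta_i$ through the skewness of the noise.

**Theorem 4.1 (Validity for every learner).** *Let $f:\mathcal X\to[0,2]$ be regular, let $nM\le K$ and $\tau\ge3B$, and fix any inputs $x_{it}$. Let the responses $Y_{it}\in[0,2]$ have means $f(x_{it})$ and be independent of each other, of the key and of the priors. Form the labels and the hypermodel as in Algorithm 1. For every learner, the following hold.*

*(a) Coverage. For each $x\in\mathcal X$,*
$$\mathbb P\big(f(x)\notin I(x)\big)\le2e^{-M/15}+1/K.$$

*(b) Width. For each $x\in\mathcal X$,*
$$\|m(x)\|^2\le\frac{C^2}{M}\sum_{i=1}^M\big(N_i(x)-F_i(x)/C\big)^2.$$

*(c) Joint law. Suppose $\kappa=0$ and $M$ is even. Draw $\xi$ uniformly from the vectors in $\{\pm M^{-1/2}\}^M$ orthogonal to $\zeta$. On any finite set of inputs, the joint law of $f-\mu$ and the joint law of $m^\top\xi$ are within total variation distance $B\sqrt M/\tau+2/K$.*

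Secrecy is essential. A learner that knew $\zeta$ could add a multiple of $\zeta$ to its output at unseen inputs. This would move $\mu$ arbitrarily and change neither $m$ nor the test loss. A learner can also guess $\zeta$ with probability $2^{-M}$, so the exponent in (a) has the right order.

**Test error.** Theorem 4.1 makes validity independent of training. Training only determines the width, and we measure its quality by ordinary excess test loss.

**Definition 4.2.** Let $\varepsilon:[1,\infty)\to(0,\infty)$ be such that $\sqrt n\,\varepsilon(n)$ is nondecreasing and at least $1$. A learner has *rate* $\varepsilon$ if the following holds after any past, for every $n\le K/M$, every distribution $\mathcal D$ on $\mathcal X$ and every regular $f:\mathcal X\to[0,2]$. When the inputs are i.i.d. from $\mathcal D$ and the labels are conditionally independent with means $T_i(x_{it})$, where $T_i=\operatorname{clip}(F_i/C)$,
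$$\mathbb E\,\frac1M\sum_{i=1}^M\|N_i-T_i\|_{L^2(\mathcal D)}^2\le\varepsilon(n)^2.$$
The expectation includes the key and the priors.

**Regret bound.** Run Algorithm 2 with
$$\tau=3B,\qquad J=\lceil H\ln A\rceil,\qquad M=\lceil15\ln(2AK^2Z)\rceil,\qquad Z=\begin{cases}50B^4(HK^2)^5,&\kappa=0,\\ A^HHK^2,&\kappa>0.\end{cases}\tag{5}$$

**Theorem 4.3.** *Under Assumption 2.1, $\texttt{BlindAgent}$ with parameters (3) and (5) has the following properties.*

*(a) Certificates. For every learner, with probability at least $1-3/K$, every completed phase satisfies*
$$\mathbb E_\rho\big[V_1^\star-V_1^{\underline\pi}\big]\le\mathbb E_\rho\big[\overline V_1-\underline V_1\big]+3/K^2.$$

*(b) Regret. If the learner has rate $\varepsilon$, then*
$$\operatorname{Regret}(K)\le710\,C\,H^4\sqrt{JM}\;K\,\varepsilon(K).$$
*This is $\tilde O(BH^{4.5}K\varepsilon(K))$ when $\kappa=0$, and $\tilde O((B+\kappa\sqrt K)H^5K\varepsilon(K))$ in general.*

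*(c) Computation. The learner is called $O(H^3\log A\log K)$ times, on at most $K$ examples in total. Each step evaluates $O(H\log A\log K)$ stored hypermodels at $A$ inputs.*

**Remark 4.4.** The bound involves no complexity measure of the network class. In particular, the eluder dimension of that class may be infinite. This is possible because update (4) converts small uncertainty under the agent's own policies into small uncertainty under all surviving policies (Lemma B.2). For rewards in $[0,1]$ at each step, divide them by $H$ and multiply the bound by $H$.

The proofs are in Appendices A and B.

## 5 Case studies

We verify Definition 4.2 for two learners, both with $\kappa=0$. The proofs are in Appendix C.

### 5.1 Networks of any architecture

**Corollary 5.1.** *Suppose the learner returns one of at most $2^p$ fixed functions $\mathcal X\to[-1,1]^M$, with $p\ge1$, such as a network stored in $p$ bits. Suppose that on the problems of Definition 4.2 its average squared training loss exceeds that of $T$ by at most $\eta_0+p/n$ in expectation, where $\eta_0\ge0$. Under Assumption 2.1 with $\kappa=0$,*
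$$\operatorname{Regret}(K)=\tilde O\Big(BH^{4.5}\big(\sqrt{pK}+\sqrt{\eta_0}\,K\big)\Big).$$

A low training loss is thus enough. It does not matter which solution the optimizer finds or how that solution extrapolates.

### 5.2 One pass of SGD

**Corollary 5.2.** *Let $\phi$ take values in $\mathbb R^d$. Fit each output by one pass of averaged SGD on the features $\phi$, with step size one. Under Assumption 2.1 with $\kappa=0$,*
$$\operatorname{Regret}(K)=\tilde O\big(BH^{4.5}\sqrt{dK}\big).$$
*Given the feature vectors, the agent uses $\tilde O(AHd)$ arithmetic operations per step and stores $\tilde O(H^2d)$ model parameters.*

This also shows that the factor $K\varepsilon(K)$ in Theorem 4.3 is optimal up to logarithms. Take $H=1$, one state, and $\phi(a)=(1,\mathbf e_a)/\sqrt2$, where $\mathbf e_a$ is a standard basis vector. Bernoulli bandits in which all arms but one have mean $1/2$ satisfy Assumption 2.1 with $B=3$ and $d=A+1$. They force regret $\Omega(\sqrt{AK})$ for $K\ge A$ (Auer et al., 2002).

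## 6 Conclusion and future directions

With a secret key and randomized rounding, an additive prior and a last-layer linear hypermodel give valid uncertainty for regular targets under any training procedure. In kernel MDPs with finite actions and i.i.d. initial states, this reduces deep exploration to i.i.d. prediction.

The result has several limits. Our agent is not HyperAgent: it eliminates actions, works in phases, and draws a new prior for every fit. The power of $H$ is large, and we report no experiments. Because the network must fit prior draws, the theorem permits feature learning but does not show that it helps. A blinding scheme whose prior is itself learned from data would address that last point.

## Appendix A. Proof of Theorem 4.1

**Step 1: Overflow.** Let $t_0=\tau\sqrt{2\ln(2K^2)}$, so that $C/2\ge t_0+2$. Say that an example *overflows* if $|g_i(x_{it})|>t_0$. This has probability at most $2e^{-t_0^2/(2\tau^2)}=K^{-2}$.

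Without overflow the clip is inactive, and averaging over $Y_{it}$ shows that $b_{it}$ has mean $T_i(x_{it})$. Define *ideal labels* by redrawing each overflowing label with mean $T_i(x_{it})$. Given $\zeta$ and $g$, the ideal labels are independent with means $T_i(x_{it})$. They differ from the real labels with probability at most $1/K$.

For part (a) it therefore suffices to prove that, with ideal labels,
$$\mathbb P\big(f(x)\notin I(x)\big)\le2e^{-M/15}.\tag{6}$$

**Step 2: Geometry.** If $\Psi(x)=\zeta y+e$ for some $y\in\mathbb R$ and $e\in\mathbb R^M$, then (1) gives
$$\mu(x)-y=\frac{\zeta^\top e}{M},\qquad\|m(x)\|^2=\frac{\|e\|^2}{M}-\Big(\frac{\zeta^\top e}{M}\Big)^2.\tag{7}$$
Taking $y=f(x)$ and $e=CN(x)-F(x)$ proves (b).

Let $f^0=\langle w,\phi\rangle$ witness the regularity of $f$. Write $g_i=\tau\langle z_i,\phi\rangle$ and put
$$u_i=\zeta_iw/\tau-z_i,\qquad F_i^0=\tau\langle u_i,\phi\rangle=\zeta_if^0-g_i,\qquad e^0=CN-F^0.$$
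Then $\Psi=\zeta f^0+e^0$. If $f(x)\notin I(x)$, then $|\mu(x)-f^0(x)|>\|m(x)\|$. By (7), this implies the event
$$\mathcal E=\Big\{(\zeta^\top e^0(x))^2>\tfrac M2\|e^0(x)\|^2\Big\}.$$

**Step 3: An experiment that reveals nothing about the key.** Condition on the past, so that the learner is a fixed Markov kernel from examples to outputs. Let $\mathbb P$ be the law of $(\zeta,u,b,N)$ with ideal labels. Define a second law $\mathbb Q$ as follows:

- $\zeta$ is uniform.
- The $u_i$ are independent standard Gaussian sequences, independent of $\zeta$.
- Given these, the labels are independent with means $\operatorname{clip}(F_i^0(x_{it})/C)$.
- $N$ is produced by the same learner.

Under $\mathbb Q$, the vector $e^0(x)$ is independent of $\zeta$. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le2e^{-M/4}$.

**Step 4: Change of measure.** Under $\mathbb P$ and given $\zeta$, each $u_i$ is a standard Gaussian sequence shifted by $\alpha=\zeta_iw/\tau\in\ell^2$. By the Cameron–Martin formula, its density with respect to $\mathbb Q$ is $\exp(\langle\alpha,u_i\rangle-\|\alpha\|^2/2)$. This density has second moment $e^{\|\alpha\|^2}\le e^{1/9}$.

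Given $(\zeta,u)$, the means $a$ and $a_0$ of a label under $\mathbb P$ and $\mathbb Q$ satisfy $|a-a_0|\le\kappa/C$ and $|a_0|\le1/2$. The likelihood ratio of that label has second moment
$$1+\frac{(a-a_0)^2}{1-a_0^2}\le1+\frac{4\kappa^2}{3C^2}\le1+\frac1{3K}.$$
There are at most $K$ labels, so $\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le e^{1/3}e^{M/9}\le2e^{M/9}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le\big(2e^{-M/4}\cdot2e^{M/9}\big)^{1/2}=2e^{-5M/72}\le2e^{-M/15}.$$
This proves (6), and hence (a).

**Step 5: Joint law.** When $\kappa=0$, we have $f-\mu=-\zeta^\top e^0/M$. Since $\xi\perp\zeta$, we also have $m^\top\xi=(\sqrt M\xi)^\top e^0/M$. Under $\mathbb Q$, each of $-\zeta$ and $\sqrt M\xi$ is uniform on $\{\pm1\}^M$ and independent of $e^0$. So these two expressions have the same law under $\mathbb Q$.

Moreover $\mathrm{KL}(\mathbb P\|\mathbb Q)\le MB^2/(2\tau^2)$, so Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le B\sqrt M/(2\tau)$. Each of the two real laws is therefore within $B\sqrt M/(2\tau)+1/K$ of their common law under $\mathbb Q$. This proves (c). ∎

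## Appendix B. Proof of Theorem 4.3

### B.1 Two lemmas

Theorem 4.1 concerns fixed inputs, but the agent chooses its states adaptively. The first lemma shows that it cannot find the rare failures.

**Lemma B.1.** *Let $\eta=1/(HK^2)$. For each $h$ there is a measure $\nu_h$ on $\mathcal S$, of total mass at most $Z$, such that $\nu_h(E)\le1$ implies $\mathbb P^\pi(s_h\in E)\le\eta$ for every policy $\pi$.*

*Proof.* If $\kappa>0$, take $A^H/\eta$ times the law of $s_h$ under the uniform policy. This works because every policy has trajectory density at most $A^H$ with respect to the uniform policy.

Now let $\kappa=0$. Take $\nu_1=\rho/\eta$. For $h>1$, write $P=P_{h-1}$ and $L=\lceil4B^2/\eta^2\rceil$. Starting from $k=0$, define
$$\nu^{(k)}=\frac{2L}{\eta}\sum_{i\le k}P(\cdot\mid x_i).$$
Whenever possible, choose $E_{k+1}$ and $x_{k+1}$ with $\nu^{(k)}(E_{k+1})\le1$ and $P(E_{k+1}\mid x_{k+1})>\eta$.

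Suppose $L$ choices are made. For $j>i$ we have $P(E_j\mid x_i)\le\eta/(2L)$. The sets $E_i'=E_i\setminus\bigcup_{j>i}E_j$ are therefore disjoint and satisfy $P(E_i'\mid x_i)>\eta/2$. Take independent uniform signs $\sigma_i$ and set $v=\sum_i\sigma_i\mathbf 1_{E_i'}$. Assumption 2.1 gives
$$\frac{L\eta}2<\mathbb E_\sigma\sum_i\sigma_i(Pv)(x_i)\le B\,\mathbb E_\sigma\Big\|\sum_i\sigma_i\phi(x_i)\Big\|\le B\sqrt L.$$
This contradicts the choice of $L$.

So the construction stops at some $k<L$. Then $\nu_h=\nu^{(k)}$ has the required property, and its mass is at most $2L^2/\eta\le50B^4/\eta^5$. ∎

Let $\Pi$ denote the policies supported on the current sets $\mathcal A_t(s)$.

**Lemma B.2.** *If sweep $h$ satisfies $U_t^j\ge P_tW_{t+1}^j$ for all $j$ and all $t<h$, then every $\pi\in\Pi$ satisfies*
$$\mathbb E^\pi\min_jU_h^j(s_h,a_h)\le\Delta_h:=\frac3J\sum_{j=1}^J\mathbb E_\rho W_1^j.$$

*Proof.* Let $\mathsf G$ denote the geometric mean over $j\in[J]$. For $a\in\mathcal A_t(s)$, iterating (4) gives
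$$1\ge\pi_t^{J+1}(a|s)\ge\frac1A\prod_j\frac{U_t^j(s,a)}{W_t^j(s)}.$$
Hence $\mathsf GU_t(s,a)\le A^{1/J}\mathsf GW_t(s)$. By Hölder's inequality,
$$P_t\mathsf GW_{t+1}\le\mathsf G(P_tW_{t+1})\le\mathsf GU_t.$$
Apply these two inequalities alternately along a trajectory of $\pi$. This yields $\mathbb E^\pi\mathsf GU_h\le A^{h/J}\,\mathbb E_\rho\mathsf GW_1$, and $A^{h/J}\le3$ by (5). Finally, a geometric mean lies between the minimum and the arithmetic mean. ∎

### B.2 An ideal run

Consider a hypothetical run that differs from Algorithm 2 in two ways. It uses the ideal labels of Appendix A. After each call with target $f$, it also replaces $I(x)$ by $\{f(x)\}$ wherever $f(x)\notin I(x)$. Every interval in this run is valid everywhere, and no interval has been lengthened.

Call $s$ *bad at step $h$* if some completed call at step $h$ needed a repair at $(s,a)$ for some $a$.

Given the past, a call has a fixed policy and a fixed regular target, and its episodes are i.i.d. Thus (6) applies. By Fubini's theorem, the bad states of a call at step $h$ have expected $\nu_h$-mass at most $2AZe^{-M/15}\le K^{-2}$. There are at most $K$ calls and at most $K$ labels. Each of the following events therefore has probability at most $1/K$ in the ideal run.

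1. Some example overflows.
2. The masses of the bad sets, summed over all calls, exceed $1$. This uses Markov's inequality.
3. Some episode begins while that sum is at most $1$ and visits, at some step $h$, a state already bad at step $h$. By Lemma B.1, this has probability at most $KH\eta$.

Every quantity that Algorithm 2 uses at state $s$ and step $h$ is determined by the intervals of step-$h$ calls at $s$. We can thus couple the real and ideal runs so that they agree until an overflow or a visit to a bad state.

Let $\mathcal G$ be the event that none of 1–3 occurs, so $\mathbb P(\mathcal G)\ge1-3/K$. On $\mathcal G$ the two runs have the same trajectories and the same learner outputs. In particular, their regrets differ by at most $3$.

### B.3 One phase of the ideal run

**Optimal actions survive.** Suppose each $\mathcal A_h(s)$ contains all optimal actions at the start of a phase. If $\underline V_{h+1}\le V_{h+1}^\star\le\overline V_{h+1}$, validity of the intervals gives
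$$\underline Q_h\le r_h+P_h\underline V_{h+1}\le Q_h^\star\le\overline Q_h.$$
Backward induction then yields
$$\underline V_h\le V_h^{\underline\pi}\le V_h^\star\le\overline V_h.\tag{8}$$
No optimal action is eliminated, so (8) holds in every completed phase.

**Proof of (a).** On $\mathcal G$, the real and ideal functions agree outside the bad states. By Lemma B.1, the values of the two versions of $\underline\pi$ differ by at most $H\eta$. The two versions of $\mathbb E_\rho[\overline V_1-\underline V_1]$ differ by at most $2\eta$. Since $(H+2)\eta\le3/K^2$, part (a) follows from (8).

**Surviving policies are nearly optimal.** Validity gives $U_t^j\ge P_tW_{t+1}^j$, so Lemma B.2 applies. It also gives, for every $j$,
$$\overline Q_h-\underline Q_h\le|I^{j,+}|+|I^{j,-}|+P_h(\overline V_{h+1}-\underline V_{h+1}).$$
Define $D_h(s)=\max_{a\in\mathcal A_h(s)}(\overline Q_h-\underline Q_h)(s,a)$ and $D_{H+1}=0$. Then $0\le\overline V_h-\underline V_h\le D_h\le1$, and so
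$$\overline Q_h-\underline Q_h\le\min_jU_h^j+P_hD_{h+1}.$$
A policy in $\Pi$ can be changed at step $h$ to play the action attaining $D_h$, and it remains in $\Pi$. By Lemma B.2 and backward induction,
$$\sup_{\pi\in\Pi}\mathbb E^\pi D_h(s_h)\le\sum_{t\ge h}\Delta_t.$$
If $a$ survives at $s$, then $\overline Q_h(s,a)\ge\underline V_h(s)$, and therefore
$$V_h^\star(s)-Q_h^\star(s,a)\le\overline V_h(s)-\underline Q_h(s,a)\le2D_h(s).$$
Every policy $\pi$ of the next phase uses only surviving actions. The performance difference identity gives
$$\mathbb E_\rho[V_1^\star-V_1^\pi]=\sum_h\mathbb E^\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]\le2\sum_{h=1}^Hh\,\Delta_h.\tag{9}$$

**Test error bounds $\Delta_h$.** Now assume the learner has rate $\varepsilon$. We have $|CT_i-F_i|\le(|g_i|-t_0)_+$, and at each input
$$\mathbb E(|g_i|-t_0)_+^2\le\tau^2e^{-t_0^2/(2\tau^2)}\le\tau^2/K^2.$$
Consider a call whose inputs have law $\mathcal D$. Theorem 4.1(b), Definition 4.2 and Minkowski's inequality give
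$$\mathbb E\int|I|\,d\mathcal D\le2C\varepsilon(n)+\frac{2\tau}K+2\kappa\le4C\varepsilon(n)=:\omega.$$
The last inequality uses (3) and $\varepsilon(n)\ge K^{-1/2}$.

By validity, $U_t^j\le P_tW_{t+1}^j+|I_t^j|+1/K$ for $t<h$. Summing along a trajectory of $\pi^j$,
$$\mathbb E_\rho W_1^j\le\mathbb E^{\pi^j}\Big[\sum_{t<h}|I_t^j|(s_t,a_t)+\big(|I^{j,+}|+|I^{j,-}|\big)(s_h,a_h)\Big]+\frac hK.$$
Each of these $h+1$ intervals is averaged over the distribution on which it was trained. Hence
$$\mathbb E\Delta_h\le3(2h+1)\omega\le9h\omega.$$
By (9), each episode of the next phase has expected regret at most $18H^3\omega=72H^3C\varepsilon(n)$.

### B.4 Summing over phases

Sweep $h$ makes $J(h+1)$ calls. So phase $\ell$ lasts $2^\ell\Lambda$ episodes, where
$$\Lambda=JMH(H+3)/2\le2JMH^2.$$
Phase $0$ costs at most $\min(\Lambda,K)\le\sqrt\Lambda\,K\varepsilon(K)$. Phase $\ell+1$ begins only if $2^\ell\Lambda\le K$. Since $2^{\ell/2}\varepsilon(2^\ell)\le\sqrt K\varepsilon(K)$, the later phases cost at most
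$$144H^3C\Lambda\sum_{\ell:\,2^\ell\le K/\Lambda}2^\ell\varepsilon(2^\ell)\le\frac{144}{1-2^{-1/2}}\,H^3C\sqrt\Lambda\,K\varepsilon(K).$$
Adding phase $0$ and the coupling cost of $3$ gives
$$\operatorname{Regret}(K)\le500H^3C\sqrt\Lambda\,K\varepsilon(K),$$
which proves (b).

For (c), there are $O(\log K)$ phases with $O(JH^2)$ calls each, and every episode supplies one example. Computing $\mathcal A_h(s)$ needs $2J$ hypermodels from each earlier phase. The current policy and response need $O(J)$ more. ∎

## Appendix C. Proofs for Section 5

**Proof of Corollary 5.1.** Condition on the key and the priors, and fix a candidate function $G$. For one example $(i,x,b)$, let $\delta=G_i(x)-T_i(x)$. Its excess loss is
$$X=(G_i(x)-b)^2-(T_i(x)-b)^2=\delta^2-2\delta\,(b-T_i(x)).$$
Hoeffding's lemma and $\delta^2\le4$ give
$$\mathbb E[e^{-X/4}\mid x]\le e^{-\delta^2/8}\le1-\delta^2/12.$$
Let $\mathcal R(G)=\frac1M\sum_i\|G_i-T_i\|^2_{L^2(\mathcal D)}$, and let $\bar X(G)$ be the average excess training loss. By independence,
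$$\mathbb E\exp\big(nM\,[\mathcal R(G)/12-\bar X(G)/4]\big)\le1.$$
Sum over the candidates and apply Jensen's inequality to obtain
$$\mathbb E\mathcal R(N)\le3\,\mathbb E\bar X(N)+\frac{12p\ln2}{nM}\le3\eta_0+\frac{12p}n.$$
So the learner has rate $\sqrt{3\eta_0+12p/n}$, and Theorem 4.3(b) applies. ∎

**Proof of Corollary 5.2.** Fix an output $i$, and write $\phi_t=\phi(x_{it})$ and $\Sigma=\mathbb E\phi_t\phi_t^\top$. The learner computes
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+(b_{it}-\langle\theta_{t-1},\phi_t\rangle)\phi_t,\qquad\bar\theta=\frac1n\sum_{t=1}^n\theta_t,$$
and returns $N_i=\operatorname{clip}\langle\bar\theta,\phi\rangle$. Here $F_i/C=\langle\theta^\star,\phi\rangle$ with $\theta^\star=(\zeta_iw-\tau z_i)/C$, and $\mathbb E\theta^\star\theta^{\star\top}\preceq\mathrm{Id}$.

For the analysis, add $\langle\theta^\star,\phi_t\rangle-T_i(x_{it})$ to each label. This changes some label with probability at most $1/K$. Since $|N_i-T_i|\le1$, it changes the risk by at most $1/K$.

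The error $\delta_t=\theta_t-\theta^\star$ now satisfies
$$\delta_t=(\mathrm{Id}-\phi_t\phi_t^\top)\delta_{t-1}+\chi_t\phi_t,$$
where $\chi_t$ has conditional mean zero and conditional variance at most one. Also $\phi_t$ is independent of $\delta_{t-1}$. If $\mathbb E\delta_{t-1}\delta_{t-1}^\top\preceq\mathrm{Id}$, then
$$\mathbb E\delta_t\delta_t^\top\preceq\mathbb E(\mathrm{Id}-\phi_t\phi_t^\top)^2+\Sigma\preceq\mathrm{Id}.$$
By induction this holds for all $t$. For $s\le t$, it follows that
$$\mathbb E\,\delta_s^\top\Sigma\,\delta_t=\operatorname{tr}\big(\Sigma(\mathrm{Id}-\Sigma)^{t-s}\,\mathbb E\delta_s\delta_s^\top\big)\le\operatorname{tr}\big(\Sigma(\mathrm{Id}-\Sigma)^{t-s}\big).$$
The right side is nonnegative and sums over $t\ge s$ to at most $d$. Hence $\mathbb E\|\bar\theta-\theta^\star\|_\Sigma^2\le2d/n$.

Clipping is a contraction, so the learner has rate $\sqrt{3d/n}$. The regret bound follows from Theorem 4.3(b). Each hypermodel takes $O(Md)$ space and evaluation time, and $O(HJ\log K)$ of them are kept at once. This gives the stated costs. ∎
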